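# Tight Upper Bound on the Error Exponent of All Tree-Like Regular LDPC Codes near the BEC Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative decoding of $(c,d)$-regular LDPC codes, $3\le c<d$, over the binary erasure channel (BEC) is considered. The known upper bound on the error exponent concerns a random code and has a constant confidence level. For erasure probabilities in an interval ending at the decoding threshold, we prove a closed-form upper bound for *every* code sequence with few short cycles, and we show that random codes attain it. The interval contains $[0.322,0.429]$ for $(3,6)$ codes and $[0.238,0.383]$ for $(4,8)$ codes. A random code of length $N$ exceeds the bound by a fixed margin with probability $e^{-\Omega(N\ln N)}$. Codes with planted short cycles show that this order is optimal, for small margins and close enough to the threshold.

## I. Introduction

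The iterative decoding threshold $\delta^*$ of low-density parity-check (LDPC) codes [1] on the BEC is given by density evolution [2], [3], and decoding failures are described by stopping sets [4]–[6]. Below the threshold, the block error probability of a typical regular code decays exponentially in the length. Burshtein and Miller [5] bounded the exponent from below. Goldenberg and Burshtein [7] bounded it from above, using Rathi's second moment estimates [8]. Their bound carries a confidence level, which for the $(4,8)$ ensemble is at least 70%, and they asked whether the gap between the two bounds can be closed. Other work treats the critical window around the threshold [9], [10], or exponents under maximum-likelihood decoding [11], [12].

This paper determines how far the bound of [7] can be improved on an interval of erasure probabilities ending at $\delta^*$. For an explicit function $E$ we prove the following.

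1. No sequence of regular codes with $o(N)$ cycles of each fixed length has an exponent larger than $E$ (Theorem 1). This covers every construction whose girth tends to infinity. Neither randomness nor expansion is assumed.
2. Random codes attain $E$ (Theorem 2). They are therefore optimal in this class.
3. For random codes the bound holds, up to any fixed margin, with confidence $1-e^{-\Omega(N\ln N)}$. Close enough to $\delta^*$, some codes with many short cycles violate it, and for small margins the confidence is exactly $1-e^{-\Theta(N\ln N)}$ (Theorem 3).

We count fixed points of the decoder instead of stopping sets, much as cores of random graphs are described by messages in [13]. Their distribution is suggested by the cavity method for large deviations [11]. We prove that it is non-reconstructible on the tree and then transfer it to the given graph. For typical random graphs, such a transfer is known from work of Shriver [14]; see also [15]. For the Ising model, a local construction up to the reconstruction threshold is given in [16]. We prove the version that we need, for arbitrary tree-like graphs.

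Section II collects preliminaries. Section III derives the upper bound, and Section IV shows that its value and confidence level are optimal. Section V treats the $(3,6)$ and $(4,8)$ cases, and Section VI concludes.

## II. Preliminaries

### A. Notation

Fix $3\le c<d$ and put $a=c-1$, $b=d-1$. Logarithms are natural, $H$ is entropy and $h$ is binary entropy. A code is identified with its $(c,d)$-regular Tanner graph $G$, which has $N$ variables, $n=cN$ edges and $L=n/d$ checks. Each edge joins a variable socket to a check socket.

A *stopping set* is a nonempty set of variables to which no check is joined by exactly one edge. Iterative decoding fails precisely when the erasures contain one [4]. Let $P_e^G(\delta)$ be the failure probability at erasure probability $\delta$, and set
$$E_G(\delta)=-\frac1N\ln P_e^G(\delta).$$
A sequence $(G_N)$ is *tree-like* if, for each $R$, only $o(N)$ nodes lie on cycles of length at most $R$.

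### B. LDPC Code Ensembles

A *random code* is obtained by matching the sockets uniformly. The threshold is $\delta^*=\min_{0<u\le1}u/(1-(1-u)^b)^a$. At $\delta=\delta^*$ the equations
$$u=\delta q^a,\qquad q=1-(1-u)^b \tag{1}$$
have exactly one nonzero solution $(u^*,q^*)$ in $[0,1]^2$.

Let $\alpha_0$ be the first positive zero of the growth rate of the average number of stopping sets of size $\eta N$. The following hold with probability $1-o(1)$.

- **(F1)** For fixed $\gamma<\alpha_0$, there is no stopping set of size at most $\gamma N$ [5], [6].
- **(F2)** For fixed $\varepsilon>0$ and small enough $\gamma$, every set of $m\le\gamma N$ nodes spans at most $(1+\varepsilon)m$ edges. This standard union bound applies to any uniform matching of $\Theta(N)$ sockets grouped into nodes of bounded degree.
- **(F3)** Conditionally on the graph being simple, which has probability bounded away from zero, all $L$ singular values of the parity-check matrix over $\mathbb R$, except the largest, lie in $[\sqrt b-\sqrt a-o(1),\sqrt b+\sqrt a+o(1)]$ [17, Theorem 4].

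### C. A Counting Inequality for Tree-Like Graphs

Give each node a *state* from a finite set, and let the state determine a *label* at each of its sockets. Let $\mu_V,\mu_C$ be positive distributions on the variable and check states. Assume that both are invariant under permutations of the sockets and have the same one-socket marginal $\mu$.

They define a Markov field $\mathbb M$ on the infinite $(c,d)$-regular tree. Draw the state of one node and proceed outwards, conditioning each new state to agree on the label of the shared edge. Call $\mathbb M$ *non-reconstructible* if, on either side of an edge, the mutual information between its label and the labels at depth $R$ tends to zero as $R\to\infty$.

Sockets of the tree are numbered uniformly at random at each node. We number the sockets of a tree-like sequence so that it converges locally to this numbered tree. A random numbering achieves this and does not change the code.

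**Lemma 1.** *Let $\mathbb M$ be non-reconstructible and $(G_N)$ tree-like. Draw the states of $G_N$ independently from $\mu_V,\mu_C$. For fixed $R$ and $\zeta>0$, let $\mathcal T$ be the event that the empirical distribution of depth-$R$ neighborhoods is within $\zeta$ of their distribution under $\mathbb M$. Then*
$$\Pr(\mathcal T)\ge e^{-nH(\mu)-o(n)}. \tag{2}$$

The proof is in Appendix I.

## III. Upper Bound on the Error Exponent

For $X>0$ put $P=P(X)=(1+X)^b-1$, and let $S=S(\theta)=1+\theta+\dots+\theta^{a-1}$. The ratio $P/(bX)$ increases from $1$ to $\infty$. Let $X^*$ be the point where it equals $a$. For $0<X\le X^*$ define $\theta\in(0,1]$ by $S(\theta)=P/(bX)$, and set
$$Q=\theta P,\qquad U=X\theta^a,\qquad C=(1+X)^d-d(X-U),\qquad Z=\frac{(1+Q)^a}{1+U}.$$
Our bound is the parametric curve
$$\delta(X)=\frac{XZ}{P^a},\qquad E(X)=\Big(a-\frac cd\Big)\ln C-\ln Z. \tag{3}$$

To describe its range, put $w_k=\binom bkX^k$, $T_k=\sum_{j>k}w_j$, and
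$$J=\sum_{k=1}^{b-1}\frac{T_k^2}{(b-k)w_k},\qquad \omega=\frac{abJ}{Q^2}\cdot\frac{(1-\theta)(1-\theta^a)}{1-\theta^{a-1}},$$
$$K=\frac{a(1+U)}{(1-\delta(X))(1+Q)}\left(\frac1b+\frac{J}{Q^2\theta^a}\cdot\frac{1+3\omega}{1-\omega}\right).$$
Call $X<X^*$ *admissible* if
$$\delta(X)<1,\qquad \theta\ge\frac{a-1}{a+1},\qquad Q\ge\frac{(a-1)b}{b-1},\qquad \omega<1,\qquad K<1. \tag{4}$$

**Theorem 1.** *If $X$ is admissible, then every tree-like sequence of $(c,d)$-regular codes satisfies*
$$\limsup_{N\to\infty}E_{G_N}(\delta(X))\le E(X).$$

We first check that the theorem always covers an interval ending at $\delta^*$.

**Lemma 2.** *We have $\delta(X^*)=\delta^*$, $\delta'(X^*)>0$ and $E(X^*)=0$. Every $X<X^*$ close enough to $X^*$ is admissible.*

*Proof.* With $u=X/(1+X)$, the stationarity condition in the definition of $\delta^*$ reads $P=abX$. Substituting $\theta=1$ in (3) gives $\delta(X^*)=\delta^*$ and $E(X^*)=0$. Differentiation gives
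$$(1+Q)\frac{d\ln\delta}{d\ln X}=r-a+a\Big(\frac{XP'}P-1\Big)(z-1),\qquad r=\frac{1+Q}{1+U},\quad z=\frac{(r-1)S}{\theta S'}. \tag{5}$$
Since $\theta S'/S\le(a-1)/2$, this is positive whenever $r\ge a$. At $X^*$ we have $r=P'/b>P/(bX)=a$.

Next, $bX^*>1$, because $e^m-1<2m$ for $0<m\le1$. So at $X^*$ we have $Q>a\ge(a-1)b/(b-1)$. Also $\omega\to0$ as $X\to X^*$.

Comparing coefficients shows that $T_k/((b-k)w_k)$ decreases in $k$, starting from $P/b$ at $k=0$. Hence
$$P^2/b+J\le(P/b)\sum_{k\ge0}T_k=PX(1+X)^{b-1},$$
and the limit of $K$ is at most $1/(b(1-\delta^*))$. Taking $u=1/2$ in the definition of $\delta^*$ gives $\delta^*<2/3$, because $(1-2^{-b})^a>3/4$. Since $b\ge3$, the limit is less than one. ∎

### Proof of Theorem 1

Write $\delta=\delta(X)$.

*Step 1: a distribution on decoder fixed points.* A label is a pair of bits: the variable-to-check message, then the check-to-variable message, with $1$ meaning erasure. The state of a variable consists of its erasure bit and its $c$ incoming bits. Each outgoing bit is the AND of the erasure bit and the other incoming bits. The state of a check consists of its $d$ incoming bits, and each outgoing bit is the OR of the other incoming bits.

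On the labels $(11,10,01,00)$ define
$$m=(X,U,1,1),\qquad \hat m=(P,1,Q,1).$$
A check state has weight $\prod m$, the product being over its sockets. A variable state has weight $\prod\hat m$, times $\delta$ if it is erased and $1-\delta$ otherwise. Normalizing gives $\mu_C$ and $\mu_V$.

Fix the label of one socket, omit its factor, and sum over the rest of the state. The result is $\hat m$ at a check and $Zm$ at a variable, because
$$bU+T_1=Q,\qquad \delta P^a=ZX,\qquad \delta Q^a=ZU,\qquad (1+Q)^a-\delta Q^a=Z.$$
Thus the normalizing constants are $C$ and $ZC$, and both marginals equal $\mu=m\hat m/C$. We will also use
$$\Lambda:=abU/Q=a\theta^{a-1}/S<1.$$

**Lemma 3.** *For admissible $X$, the resulting field $\mathbb M$ is non-reconstructible.*

This is proved in Appendix II. Apply Lemma 1, letting $R\to\infty$ and $\zeta\to0$ slowly, and call the configurations in $\mathcal T$ *good*. A good configuration with erasure pattern $\mathcal E$ has probability
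$$\Pr\nolimits_\delta(\mathcal E)\,(ZC)^{-N}C^{-L}\,e^{n(\ln C-H(\mu))+o(n)},$$
where $\Pr_\delta$ is the channel law. By (2),
$$\sum_{\text{good configurations}}\Pr\nolimits_\delta(\mathcal E)\ge e^{-NE(X)-o(N)}. \tag{6}$$

*Step 2: each pattern occurs at most $e^{o(N)}$ times in (6).* Put
$$g(s)=\frac{(1+Q)^a-(1+Q-s^b)^a}{Z}.$$
The third condition in (4) says that $g$ is convex on $[0,1]$. Also $g(0)=0$, $g(1)<1$ and $\delta g'(1)=\Lambda$.

Run the decoder on the tree, with erasures drawn from $\mathbb M$. The labels form a fixed point, so a message labeled $1$ is never resolved. Let $s_t$ be the probability that a variable-to-check message labeled $0$ is resolved after $t$ iterations. By induction this is the same for the labels $01$ and $00$, and
$$1-s_{t+1}=\delta\,(g(1)-g(s_t))\le\Lambda(1-s_t).$$
So the decoder's messages converge to the labels. In a good configuration, $\mathcal E$ therefore determines all but $o(n)$ labels, which proves the claim.

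*Step 3: repairing the configuration.* A good configuration may have $o(n)$ edges whose two labels disagree. We show that $o(N)$ further erasures force a failure.

Let $\mathcal S\subseteq\mathcal E$ be the nonempty set of variables whose labels are $11$. A *patch* for a variable $v$ is a set $\mathcal R_v\ni v$ such that every check adjacent to $\mathcal R_v\setminus\mathcal S$ has at least two edges to $\mathcal R_v$.

In a rooted tree, call the edge above a variable *$t$-patchable* if it is labeled $11$, or if $t\ge1$ and each check below the variable has a $(t-1)$-patchable edge below it. Let $\rho_\sigma$ be the probability under $\mathbb M$ that an edge labeled $\sigma$ is not $t$-patchable for any $t$.

- Below a label $10$, each of the $a$ checks has a lower edge labeled $11$, except with probability $bU/Q$, when it has one labeled $10$. Hence $\rho_{10}\le\Lambda\rho_{10}$, so $\rho_{10}=0$.
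- It follows that only a check sending $0$ upwards can obstruct a patch. Thus $\rho=\max(\rho_{01},\rho_{00})$ satisfies $\rho\le g(\rho)\le g(1)\rho$, so $\rho=0$.

Let $r_t$ be the largest probability, over the four labels, of not being $t$-patchable. Then $r_t\to0$ and $r_{t+1}\le ar_t^b$, so $c^tr_t\to0$.

In a good configuration, let $\mathcal B$ be the set of variables with no patch of size at most $c^{t+2}$. Then $|\mathcal B|\le(cr_t+o(1))N$. Call a check *special* if it is adjacent to $\mathcal B$ or incident with a disagreeing edge. Let $\mathcal D$ be the set of neighbors of special checks, and put
$$\mathcal S'=\mathcal S\cup\mathcal D\cup\bigcup_{v\in\mathcal D\setminus\mathcal B}\mathcal R_v,$$
using patches of size at most $c^{t+2}$. A special check has all its edges in $\mathcal S'$. Any other check adjacent to $\mathcal S'$ is adjacent to $\mathcal S$ or to some $\mathcal R_v\setminus\mathcal S$, and in both cases has two edges to $\mathcal S'$. So $\mathcal S'$ is a stopping set, and $|\mathcal S'\setminus\mathcal E|\le(O(c^tr_t)+o(1))N$. Now let $t\to\infty$ slowly.

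Adding $o(N)$ erasures changes $\Pr_\delta$ by a factor $e^{o(N)}$ and maps at most $e^{o(N)}$ patterns to the same pattern. Together with Step 2 and (6), this gives $P_e^{G_N}(\delta)\ge e^{-NE(X)-o(N)}$. ∎

## IV. Optimality of the Bound

### A. The Value of the Exponent

**Theorem 2.** *For every $3\le c<d$ there is $X_1<X^*$ such that each $X\in[X_1,X^*)$ is admissible and, for a random code $G$,*
$$E_G(\delta(X))\to E(X)\quad\text{in probability}.$$
*For $(c,d)=(3,6)$ and $(4,8)$ one may take $X_1=0.28$.*

We begin with a lower bound that is valid at every noise level. Put
$$C(x,y)=(1+x)^d-d(x-y),\qquad D(y)=(1+y)^{c/a}-\delta^{-1/a}y^{c/a},$$
$$\Psi(\eta;x,y)=\frac cd\ln C(x,y)+\eta\ln\frac{\delta}{x^c}-ah(\eta)-a(1-\eta)\ln D(y).$$
Let $\psi(\eta)$ be the infimum of $\Psi$ over $x,y>0$ with $D(y)>0$. It is upper semicontinuous in $(\eta,\delta)$. The limit $y\to0$ gives the union bound over stopping sets, so $\psi(\alpha_0)\le\alpha_0\ln\delta$. Also $\psi(1)=\ln\delta$.

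**Lemma 4.** *For $0<\delta<1$, a random code satisfies $E_G(\delta)\ge-\max_{\alpha_0\le\eta\le1}\psi(\eta)-o(1)$ with probability $1-o(1)$.*

*Proof.* Let $p_k$ be the probability, over the code and the channel, that decoding stops with $k$ erasures left. By (F1) and Markov's inequality, it suffices to prove $p_k\le e^{N\Psi(\eta;x,y)+o(N)}$ for fixed $x,y$ when $k/N\to\eta>0$. This is clear for $\eta=1$, so let $\eta<1$.

We use the peeling decoder [2]. With $v$ erasures left, $cv$ check sockets are occupied, and they are uniformly matched to the erased variables. A step frees the socket of a check having exactly one occupied socket, together with $a$ other occupied sockets chosen uniformly.

The polynomials $z_i(s)=(x+s)^i-i(x-y)s^{i-1}$ have nonnegative coefficients and satisfy
$$z_0=1,\qquad z_1=s+y,\qquad z_i'=iz_{i-1},\qquad \sum_i\binom di(1-s)^{d-i}z_i(s)=C(x,y). \tag{7}$$
Let $F_v(s)$ be the product over all checks of $z_i(s)$, where $i$ is the number of occupied sockets of the check. Put $F_v=0$ if the decoder stops before reaching $v$. If it stops at $k$, then $F_k(0)=x^{ck}$.

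Condition on the initial number $v_0\ge k$ of erasures. Choose $s\in[0,1]$ so that
$$g_1=\delta^{-1/a}\big((s+y)^{c/a}-y^{c/a}\big),\qquad g_2=(1-\delta)^{-1/a}(1-s)^{c/a}$$
are in the ratio $(v_0-k):(N-v_0)$. Put $\kappa=\delta^{1/a}(g_1+g_2)/(N-k)$, which is $\Theta(1/N)$ uniformly in $v_0$. Define $s_v$ by
$$(s_v+y)^{c/a}=y^{c/a}+\kappa(v-k).$$
Then $s_k=0$ and $s_{v_0}=s$. The increment $\tau=s_v-s_{v-1}$ is $O(1/N)$, and by concavity it is at least $(a\kappa/c)(s_v+y)^{-1/a}$.

Suppose a step is made from $v$, and put $f=F_v/z_1$. By (7), the conditional mean of $F_{v-1}$ is $f^{(a)}(cv-c)!/(cv-1)!$. The $O(N)$ factors of $f$ are bounded away from zero on $[0,1]$ and have bounded derivatives. With $M=(f'/f)(s_{v-1})\ge0$, it follows that
$$\frac{f^{(a)}}f(s_{v-1})=M^a+O(N^{a-1}),\qquad \frac{f(s_v)}{f(s_{v-1})}=e^{M\tau+O(1/N)}.$$
Since $M^a\le(a/(e\tau))^ae^{M\tau}$, we obtain
$$\mathbb E\,F_{v-1}(s_{v-1})\le(1+O(1/N))\,(e\kappa v)^{-a}\,\mathbb E\,F_v(s_v).$$
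The last identity in (7) gives $\mathbb EF_{v_0}(s)\le C(x,y)^L(1-s)^{-c(N-v_0)}/\binom{cN}{cv_0}$, with $0^0=1$. So $v_0$ contributes to $p_k$ at most a constant times
$$\binom N{v_0}\delta^{v_0}(1-\delta)^{N-v_0}\,\frac{C(x,y)^L(1-s)^{-c(N-v_0)}}{\binom{cN}{cv_0}\,x^{ck}}\,(e\kappa)^{-a(v_0-k)}\Big(\frac{k!}{v_0!}\Big)^a.$$
By Stirling's formula, the exponent of this expression is $\Psi$ with $g_1+g_2$ in place of $D(y)$. Convexity of $t^{c/a}$ gives $g_1+g_2\ge D(y)$. Summing over $v_0$ completes the proof. ∎

*Proof of Theorem 2.* Random codes are tree-like in probability. By Theorem 1 and Lemma 4, it remains to show that $\psi\le-E(X)$ on $[\alpha_0,1]$.

For $\delta\le\delta^*$ and $0<q<1$, put $u=\delta q^a$, $y=u/(1-u)$ and $\tilde Q=q/(1-q)$. Then
$$\partial_x\Psi=\frac{cP(x)}{C(x,y)}-\frac{c\eta}x,\qquad \partial_y\Psi=\frac c{C(x,y)}-\frac{c(1-\eta)}{1+y+\tilde Q}.$$
Both vanish if we define $x=x(q)$ and $\eta=\eta(q)$ by
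$$P(x)-bx=\tilde Q-by,\qquad \eta=xP(x)/C(x,y). \tag{8}$$
The definition of $\delta^*$ gives $\tilde Q\ge P(y)$. Hence $\lambda=1-y/x\ge0$, with equality only at $(\delta^*,q^*)$. Along this path, $d\Psi/dq=\ell\,\eta'(q)$, where
$$\ell=\partial_\eta\Psi=\ln\frac{yP(x)^a}{x\tilde Q^a}=\ln(1-\lambda)-a\ln\Big(1-\frac{\lambda bx}{P(x)}\Big). \tag{9}$$
If $\ell=0$ and $\lambda>0$, then $\theta=\tilde Q/P(x)$ satisfies $y=x\theta^a$ and $S(\theta)=P(x)/(bx)$. Such a point therefore lies on the curve (3), with $\delta=\delta(x)$ and $\Psi=-E(x)$.

To decide when $\eta'>0$, put $f=(1+bu)(1-q)/(1-uq)$. By (8),
$$P(x)-bx=(1+dy)(1/f-1),\qquad \frac\eta{1-\eta}=\frac{xP(x)}{P(x)-bx}(1-f).$$
The last fraction increases in $x$, as it equals $\sum_{k\ge2}k\binom dkx^k\big/\sum_{k\ge2}(d-k)\binom dkx^k$. So $x'>0$ and $\eta'>0$ whenever $f'<0$, that is, whenever
$$au(b+q)(1-q)<q(1-u)(1+bu). \tag{10}$$
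At $(\delta^*,q^*)$ we have $abu(1-q)=q(1-u)$, and (10) reduces to $q<b^2u$. This holds because $q\le bu$.

Let $\delta=\delta^*$. Then $\lambda=O((q-q^*)^2)$ and $\ell=\lambda(abx/P(x)-1+O(\lambda))$, so $\ell$ changes from positive to negative at $q^*$. Thus $\Psi$ has a strict maximum at $q^*$ on a small interval of the path. For $\delta=\delta(X)$ slightly below $\delta^*$, the maximum over this interval is still interior. It is then a zero of $\ell$, and by Lemma 2 its value is $-E(X)$. This proves $\psi\le-E(X)$ on a fixed neighborhood of $\eta^*=u^*q^*$.

For any other $\eta<1$, take $\delta=\delta^*$, $q=(\eta/\delta)^{1/c}$, $u=\delta q^a$ and $x=y=u/(1-u)$. Then $\Psi=0$, while
$$\partial_x\Psi=(cu/x)\big(1-(1-u)^b-q\big)\ne0.$$
Hence $\psi(\eta)<0$, and also $\psi(1)<0$. By upper semicontinuity, $\psi$ stays below a negative constant on the rest of $[\alpha_0,1]$ for all $\delta$ near $\delta^*$. Since $E(X)\to0$, the general assertion follows. The two explicit cases are verified in Section V. ∎

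### B. The Confidence Level

**Theorem 3.** *(i) For admissible $X$ and $\zeta>0$, a random code satisfies*
$$\Pr\big(E_G(\delta(X))>E(X)+\zeta\big)\le e^{-\Omega(N\ln N)}.$$
*(ii) There is $E_0=E_0(c,d)>0$ such that, for every large $N$ with $d\mid cN$, some $(c,d)$-regular code has $E_G(\delta)\ge E_0$ for all $\delta\le\delta^*$. Consequently, the probability in (i) is $e^{-\Theta(N\ln N)}$ whenever $E(X)+\zeta<E_0$.*

*Proof.* (i) There are $R$ and $\varepsilon>0$ such that every long enough code violating the bound has $\varepsilon N$ nodes on cycles of length at most $R$. Otherwise we could extract a tree-like sequence contradicting Theorem 1. Such a code contains $j=\lceil\varepsilon'N\rceil$ disjoint cycles of length at most $R$, for a small $\varepsilon'>0$. The expected number of these families is at most $e^{O(j)}/j!$.

(ii) Plant a small linear number of disjoint cycles, each with $k$ variables and $k$ checks, and match the remaining *external* sockets uniformly. Treat each cycle as a single node. Its output on an external socket is found by decoding within the cycle, with the input on that socket replaced by an erasure. This decoder is no stronger than the usual one. We compute the effect of one cycle, in the spirit of loop corrections for bootstrap percolation [18].

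Take $\delta=\delta^*$, and let the inputs be independent with erasure probabilities $(u,q)=(u^*,q^*)$. Call a cycle variable *open* if it and all its external inputs are erased. Call a cycle check *open* if none of its external inputs is erased. These events have probabilities $p_V=u/q$ and $p_C=(1-q)/(1-u)$. Put $\rho=p_Vp_C=1/(ab)$. Open nodes relay messages along the cycle, closed variables send $0$, and closed checks send $1$.

A given cycle variable receives $0$ from a given side with probability $1-q+O(\rho^k)$. Consider the event that the first closed nodes on its two sides are the $i$th and $j$th variables.

- For $i+j<k$, it has probability $p_C^2(1-p_V)^2\rho^{i+j-2}$. Summed over all $i,j\ge1$, this expression would give $(1-q)^2$.
- For $i+j=k$, the two variables coincide and the probability is $p_C^2(1-p_V)\rho^{k-2}$.

The two incoming messages therefore have covariance $p_C\Gamma+O(\rho^k)$, where
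$$\Gamma=k\rho^{k-1}\frac{(1-p_V)(1-p_C)}{1-\rho}.$$
Likewise, the covariance at a check is $p_V\Gamma+O(\rho^k)$. Up to $O(\rho^k)$, the output erasure probabilities of cycle variables and checks thus differ from $u$ and $q$ by
$$\Delta_u=\rho\Gamma/q,\qquad \Delta_q=-\rho\Gamma/(1-u).$$
Since $bX^*>1$ and $b>a$, we can fix $k\ge4$ so large that
$$\Delta:=(a-1)\Delta_u+\frac{au}q(b-1)\Delta_q=\frac{\rho\Gamma}q\big(a-1-a(b-1)X^*\big)+O(\rho^k)<0.$$

Let the cycles own fractions $(a-1)\varepsilon$ and $(b-1)\varepsilon$ of the external variable and check sockets. Density evolution is then a monotone polynomial perturbation of (1), of order $\varepsilon$, that fixes $(0,0)$. As $\varepsilon\to0$, its fixed points can accumulate only at $(0,0)$ or $(u^*,q^*)$. The Jacobian of (1) at the origin is nilpotent, so there is no other fixed point near the origin. A fixed point near $(u^*,q^*)$ would satisfy
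$$0\le u-\delta^*(1-(1-u)^b)^a=\varepsilon(\Delta+o(1))<0.$$
So for a small fixed $\varepsilon$, density evolution converges to zero. By the concentration argument of [3], for each $\gamma>0$ the probability that more than $\gamma N$ erasures remain is exponentially small.

It remains to exclude small stopping sets. A stopping set of size $s$ has $cs$ edges and at most $cs/2$ neighboring checks, and it contains at most $s/k$ whole planted cycles. After the planted cycles are contracted, the set and its neighbors occupy $m\le(1+c/2)s$ nodes. These span at least
$$m+(c/2-1-1/k)s\ge m+s/4$$
random edges. By (F2), with probability $1-o(1)$ this is impossible for $s\le\gamma N$, if $\gamma$ is small. Markov's inequality now yields a code with $E_G(\delta^*)\ge E_0>0$, and $E_G$ is nonincreasing in $\delta$.

Finally, this code has probability at least $1/(cN)!$ in the ensemble. ∎

## V. Numerical Results

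We complete the proof of Theorem 2 for the two ensembles studied in [7]. The table lists rounded values from Section III. Its last two columns are upper bounds valid between that row and the next. They are obtained by evaluating $\theta,Q$ at the left endpoint and $U,J,\delta$ at the right endpoint. This is legitimate because all five quantities increase with $X$ on this range, as shown below for $\delta$.

| $(c,d)$ | $X$ | $\theta$ | $Q$ | $U$ | $J$ | $\delta$ | $E$ | $\omega\le$ | $K\le$ |
|---|---|---|---|---|---|---|---|---|---|
| (3,6) | 0.28 | 0.7400 | 1.8026 | 0.1533 | 0.2211 | 0.3213 | 0.0187 | 0.36 | 0.82 |
| | 0.29 | 0.7740 | 1.9910 | 0.1737 | 0.2515 | 0.3340 | 0.0146 | 0.33 | 0.77 |
| | 0.31 | 0.8438 | 2.4116 | 0.2207 | 0.3219 | 0.3619 | 0.0073 | 0.26 | 0.70 |
| | $X^*$ | 1 | 3.524 | 0.3524 | 0.5213 | 0.4294 | 0 | | |
| (4,8) | 0.28 | 0.7696 | 3.5631 | 0.1277 | 0.7569 | 0.2378 | 0.0401 | 0.45 | 0.80 |
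| | 0.29 | 0.7984 | 3.9477 | 0.1476 | 0.8756 | 0.2532 | 0.0316 | 0.43 | 0.74 |
| | 0.31 | 0.8565 | 4.8142 | 0.1948 | 1.159 | 0.2872 | 0.0167 | 0.40 | 0.77 |
| | $X^*$ | 1 | 7.519 | 0.3580 | 2.163 | 0.3834 | 0 | | |

*Shape of $\delta(X)$.* In (5) we have
$$z=\frac{(bS-\theta^{a-1})S}{(1/X+\theta^a)S'}.$$
This increases in $X$ for fixed $\theta$. For fixed $X\le0.36$, its logarithmic derivative in $\theta$ is at least $\frac49+\frac12-0.72>0$ in the $(3,6)$ case. In the $(4,8)$ case it is at least
$$\Big(1-\frac\theta7\Big)+1-\frac2{1+2\theta}-1.08\,\theta\ge0.1\,\theta.$$
So $z$ increases along the curve, and so does $r=1+z\theta S'/S$. The right side of (5) is negative while $z\le1$ and increasing afterwards. Hence $\delta(X)$ first decreases and then increases.

At $X=0.28$ we have $r>a$, so $\delta$ increases on $[0.28,X^*]$. The table now shows that every $X\in[0.28,X^*)$ is admissible.

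*Location of the maximum of $\psi$.* Condition (10) holds for all $q\in(0,1)$ and $\delta\le\delta^*$. In the two cases it follows from
$$0.43\,(10q-11.85q^2)<1,\qquad 0.384\,(21q^2-24q^3)<1.$$
For $0<\eta<1$, the infimum defining $\psi(\eta)$ is attained at a stationary point. Indeed, $\Psi$ diverges as $x\to0$, $x\to\infty$ or $D\to0$, while $\partial_y\Psi<0$ at $y=0$ when $\partial_x\Psi=0$. A stationary point has $D'(y)>0$, that is, $q<1$. Since $\eta(q)$ is injective, $\psi$ coincides with $\Psi$ along the path (8).

Fix $X\in[0.28,X^*)$ and $\delta=\delta(X)$. By the shape of $\delta(\cdot)$, the function $\ell$ has at most one zero besides $x=X$, and that zero comes earlier. It is not a local maximum of $\psi$, since $\ell\to-\infty$ as $q\to0$. Therefore
$$\max_{\alpha_0\le\eta\le1}\psi(\eta)\le\max\{\alpha_0\ln\delta,\,-E(X)\}.$$

*Comparison of the two terms.* Differentiating $E=-\Psi$ at the stationary point gives
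$$dE/d\ln\delta=-(XP-UQ)/C<0. \tag{11}$$
For $(3,6)$ we have $\alpha_0\approx0.01799$. On the first interval of the table, $E<0.0188<0.0179\ln(1/0.335)$. On the others, $E<0.0147<0.0179\ln(1/0.43)$. For $(4,8)$ we have $\alpha_0\approx0.0453$, and $E<0.0402<0.045\ln(1/0.384)$ throughout. In both cases $E(X)<\alpha_0\ln(1/\delta)$, which completes the proof of Theorem 2. ∎

As a check, (5) and (11) give $E\sim(\delta^*-\delta)^2/(2\sigma^2)$ at the threshold, where $\sigma^2=\frac ac\,\delta^{*2}(1/u^*-1/q^*)$. For $(3,6)$ this gives $\sigma\approx0.560$, which agrees with the finite-length scaling parameter of [9] when the channel fluctuations are included.

## VI. Conclusion and Further Research

On an interval of erasure probabilities ending at the threshold, (3) is the largest iterative decoding exponent of any tree-like sequence of regular codes, and random codes attain it. Close to the threshold, short cycles allow a larger exponent, and their rarity determines the confidence level.

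The exact exponent at low noise, where the smallest stopping sets matter, is not determined here. Two further questions are whether random codes remain optimal in that region, and how large the exponent can be when short cycles are allowed.

## Appendix I. Proof of Lemma 1

The idea is to impose agreement along the edges gradually. We maximize an entropy simultaneously on the given graph and on an auxiliary random graph, and the auxiliary graph forces the maximizer to be the Markov field.

*Step 1: interpolation.* The *empirical law* of a configuration is its law as seen from a uniformly chosen edge. Laws of edge-rooted configurations form a compact metrizable space. For a graph sequence $G$ with independent states, put
$$\mathcal H_G(\nu)=\inf_{O\ni\nu}\ \limsup_N\frac1n\ln\Pr(\text{empirical law}\in O),$$
where $O$ is open. This function is upper semicontinuous. Since we may pass to subsequences, it suffices to prove $\mathcal H_G(\mathbb M)\ge-H(\mu)$.

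For $0\le t<1$ let $\varphi_t(\sigma,\tau)=1-t+t\,\mathbf 1_{\{\sigma=\tau\}}/\mu(\sigma)$. Let $\mathbb M_t$ be the Markov field in which the two labels of an edge have law $\mu(\sigma)\mu(\tau)\varphi_t(\sigma,\tau)$. Equivalently, agreement is imposed on each edge independently with probability $t$. Under $\mathbb M_t$, distant states carry vanishing information about these two labels, since on each side they are a degraded version of those under $\mathbb M$.

Given $\nu$, let $1+p_V$ and $1+p_C$ be the densities, relative to $\mu$, of the two labels of the root edge. With $|\cdot|$ the norm of $L^2(\mu)$, put
$$W_t(\nu)=\mathbb E_\nu\ln\varphi_t-\tfrac12|p_V|^2-\tfrac12|p_C|^2.$$

Define $\bar{\mathcal H}$ like $\mathcal H_G$, but with the graph random as well. In that model, node types $\nu_V,\nu_C$ and an edge type with mutual information $I$ have probability
$$\exp\big(-N\,\mathrm{KL}(\nu_V\|\mu_V)-L\,\mathrm{KL}(\nu_C\|\mu_C)-nI+o(n)\big).$$
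The Gibbs variational inequality gives
$$\mathbb E_\nu\ln\varphi_t-I\le\ln(1+t\langle p_V,p_C\rangle)\le\tfrac12|p_V|^2+\tfrac12|p_C|^2.$$
Thus $\bar{\mathcal H}+W_t\le0$, and equality requires the types of $\mathbb M_t$. Conditionally on types close to these, the graph is a multi-type configuration model. Its empirical law is exponentially concentrated near $\mathbb M_t$, by Azuma's inequality. Hence
$$\bar{\mathcal H}(\nu)+W_t(\nu)\le0,\quad\text{with strict inequality for }\nu\ne\mathbb M_t. \tag{12}$$

Fix a tree-like sequence $G'$ satisfying (F2), (F3) and $\mathcal H_{G'}\le\bar{\mathcal H}$. To obtain the last property, apply Markov's inequality, with factor $N$, to the first $\lfloor\ln N\rfloor$ sets of a countable base. Define
$$\Phi(t)=\max_\nu\Big\{\min\big(\mathcal H_G(\nu),\mathcal H_{G'}(\nu)\big)+W_t(\nu)\Big\}.$$
This function is continuous on $[0,1)$. By (12) and the law of large numbers, $\Phi(0)=0$.

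**Claim.** *If $\Phi(t_0)=0$, then $\mathbb M_t$ is the maximizer for every $t$ near $t_0$.*

Since $W_s(\mathbb M_t)-W_t(\mathbb M_t)=O((s-t)^2)$, the claim gives $|\Phi(s)-\Phi(t)|=O((s-t)^2)$ near $t_0$. So the zero set of $\Phi$ is open and closed, and $\Phi\equiv0$. Now $W_t(\mathbb M_t)$ is the mutual information between the two labels of an edge. Therefore $\mathcal H_G(\mathbb M_t)\ge-H(\mu)$, and letting $t\to1$ proves the lemma.

To prove the claim, let $\nu$ be a maximizer at $t$. By (12) and compactness, $\nu\to\mathbb M_{t_0}$ as $t\to t_0$. All constants in Steps 3–5 are uniform for $t$ near $t_0$.

*Step 2: $\nu$ is a Gibbs measure.* This is an argument of Lanford–Ruelle type; compare [19]. We show that, given all other states, a variable has state $s$ with probability proportional to
$$\mu_V(s)\prod_i\varphi_t(\sigma_i,\tau_i)\,e^{-p_V(\sigma_i)}. \tag{13}$$
Here $\sigma_i$ are its labels and $\tau_i$ are the labels opposite them. The same argument applies to checks.

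Fix two states $s,s'$ and a pattern on the rest of a depth-$R$ neighborhood, $R\ge1$. Let $\kappa$ be the ratio of the weights (13) of $s'$ and $s$. In configurations with empirical law near $\nu$, let the pattern occur about $\alpha n>0$ times with center $s$, and about $\alpha'n$ times with center $s'$.

Switch a uniformly chosen set of $\varepsilon n$ of the former centers to $s'$. The new empirical law concentrates near a law $\nu_\varepsilon$, which is the same for $G$ and $G'$. There are $\binom{\alpha n}{\varepsilon n}$ choices. For almost all of them, only $O(\varepsilon^2n)$ switched nodes are within distance $R$ of another. Each result then has at most
$$\big(e(\alpha'+O(\varepsilon))/\varepsilon\big)^{\varepsilon n}e^{o(\varepsilon)n}$$
preimages. On both graph sequences, $\mathcal H+W_t$ therefore increases by at least
$$\varepsilon\ln\frac{\kappa\alpha}{\alpha'+O(\varepsilon)}-o(\varepsilon).$$
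Maximality forces $\alpha'\ge\kappa\alpha$, and symmetry gives equality. This proves (13). Since the weights are positive, the single-node conditional laws determine the conditional laws on all finite sets.

*Step 3: messages.* For a directed edge $e$, consider the Gibbs distribution on the depth-$R$ subtree behind $e$, given the states just outside it. Let $1+\xi_e^R$ be the density, relative to $\mu$, of the label at the tail of $e$.

The conditional law of the two labels of an edge, given everything beyond depth $R$, has density proportional to $\varphi_t\,(1+\xi_e^R)(1+\xi_{\bar e}^R)$, where $\bar e$ is the reverse of $e$. This law is a backward martingale and $\varphi_t>0$, so $\xi_e^R$ converges almost surely to some $\xi_e$.

Let $v=\mathbb E_\nu|\xi_e|^2$, averaged over both directions. By Jensen's inequality, $v$ is at most a constant times the mean squared distance of the depth-$R$ conditional density from $\varphi_t$. That quantity is continuous in $(\nu,t)$, and for large $R$ it is small at $(\mathbb M_{t_0},t_0)$. Hence $v\to0$ as $t\to t_0$. If $v=0$, then $p_V=p_C=0$ and $\nu=\mathbb M_t$. We therefore suppose $v>0$ and seek a contradiction.

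On functions of mean zero, put $A_Vf(\sigma)=\mathbb E_{\mu_V}[f(\sigma_2)\mid\sigma_1=\sigma]$, and define $A_C$ likewise. The operator $\Sigma_V=I+aA_V$ is positive semidefinite. At a variable, the messages obey
$$1+\xi_e(\sigma)\ \propto\ e^{-p_V(\sigma)}\,\mathbb E_{\mu_V}\Big[\prod_i(1+t\xi_i(\sigma_i))e^{-p_V(\sigma_i)}\ \Big|\ \sigma_e=\sigma\Big],$$
where $i$ runs over the edges feeding $e$. The normalizer is bounded below, so
$$\xi_e=tA_V\sum_i\xi_i-\Sigma_Vp_V+O\Big(\sum_{i<j}|\xi_i||\xi_j|+|p_V|\sum_i|\xi_i|+|p_V|^2\Big). \tag{14}$$

Let $\bar\xi_V,\bar\xi_C$ be the mean messages leaving variables and checks. The conditional edge law gives $p_V=\bar\xi_V+t\bar\xi_C+O(v)$. Averaging (14) then yields
$$(I+\Sigma_V)\bar\xi_V=-t\bar\xi_C+O(v).$$
The same holds with $V$ and $C$ exchanged. Since $t<1$, all of $\bar\xi_V,\bar\xi_C,p_V,p_C$ are $O(v)$.

Because $\mathcal H_{G'}(\nu)>-\infty$, a subsequence of $G'$ carries configurations whose empirical laws tend to $\nu$. Evaluate $\xi^R$ on them, with $R\to\infty$ slowly. This gives bounded vectors on the directed edges of $G'_N$, with mean square $v+o(1)$ and means $O(v)+o(1)$, such that
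$$\xi_e=tA\sum_i\xi_i+O\Big(\sum_{i<j}|\xi_i||\xi_j|+v+\varepsilon_e\Big). \tag{15}$$
Here $A$ is $A_V$ or $A_C$, and the bounded errors $\varepsilon_e\ge0$ have average $o(1)$. Below, $N\to\infty$ is taken before $v\to0$.

The spectral radius $\varrho$ of $A_VA_C$ satisfies the Kesten–Stigum inequality $ab\varrho^2\le1$ [20]. Otherwise, take an eigenfunction $f$ whose eigenvalue $\vartheta$ has modulus $\varrho$. Under $\mathbb M$, the sums $(ab\vartheta)^{-k}\sum f$ over the labels at depth $2k$ would form an $L^2$-bounded martingale starting from $f$ at the root. This contradicts non-reconstruction.

Since $t_0<1$, we can therefore choose norms for the two kinds of messages in which $tA_V$ and $tA_C$ have norm at most $\lambda$, with $\lambda^2\sqrt{ab}<1$.

*Step 4: the quadratic terms are negligible.* We need an estimate on forests.

**Lemma 5.** *Let $\lambda^2\sqrt{ab}<1$. On the directed edges of a finite subforest of the $(c,d)$-regular tree, suppose that $0\le g_e\le M$, $s_e\ge0$ and*
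$$g_e\le\lambda\sum_ig_i+M\sum_{i<j}g_ig_j+s_e.$$
*Then $\|g\|_m=O(\|s\|_m)$ for some $m\in(2,4]$. The exponent and the constant depend only on $\lambda,M,c,d$.*

*Proof.* Choose $\lambda'>\lambda$ and $m\in(2,4]$ with $\lambda'^2(ab)^{1-1/m}<1$. Let $(Bg)_e=\sum_ig_i$. Root each tree and separate upward from downward edges, so that $B$ is block triangular. The square of each diagonal block has row sums at most $ab$ and column sums at most $1$, or the reverse. Its $\ell^m$ norm is thus at most $(ab)^{1-1/m}$. Hence $(I-\lambda'B)^{-1}$ is nonnegative and uniformly bounded on $\ell^m$.

Put $\kappa=(\lambda'-\lambda)/(Md)$. If at most one input of $e$ exceeds $\kappa$, then $g_e\le\lambda'(Bg)_e+s_e$. Call a node *bad* if two of its incoming values exceed $\kappa$. Then $g\le(I-\lambda'B)^{-1}(s+M\mathbf 1_{\text{bad tail}})$, so it suffices to show that there are $O(\|s\|_m^m)$ bad nodes.

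Let $r=(I-\lambda'B)^{-1}s$ and $\kappa'=\kappa(1-\lambda')/(2d)$. Call the tail of an edge with $r_e>\kappa'$ a *seed*. There are $O(\|s\|_m^m)$ seeds. If no seed lies behind $e$, tail included, induction gives $g_e\le r_e\le\kappa'$. So in each tree, all bad nodes lie in the smallest subtree containing the seeds.

A non-seed of degree two in that subtree passes on $g_{\rm out}\le\lambda'g_{\rm in}+d\kappa'$. After boundedly many such nodes, the value is at most $\kappa$. Every bad node is therefore within bounded distance of a seed or of a branch point of the subtree. There are no more branch points than seeds. ∎

Fix $\tau>0$, and let $\mathcal A$ be the set of nodes of $G'_N$ incident with a message of norm above $\tau$. Then $|\mathcal A|=O(nv/\tau^2)$. As $G'$ is tree-like, only $o(n)$ components of the subgraph induced on $\mathcal A$ contain a cycle. Applying (F2) to their union shows that deleting $\varepsilon|\mathcal A|+o(n)$ edges leaves a forest, where $\varepsilon\to0$ as $v\to0$.

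Apply Lemma 5 to (15) on this forest, absorbing all inputs from outside it into $s$. Such inputs have norm at most $\tau$ unless they lie on a deleted edge. We obtain
$$\frac1n\sum_e|\xi_e|^m=O\big(\tau^{m-2}v+\varepsilon v/\tau^2+v^m\big)+o(1).$$
Since $\tau$ is arbitrary, the average of $|\xi_e|^4$ is $o(v)$. The error term in (15) consequently has mean square $o(v)$.

*Step 5: the linear equation.* Let $\Pi_V,\Pi_C$ be the orthogonal projections onto edge functions that are constant at each variable, respectively each check. Summing over the other edges at a node gives the operators $B_V=c\Pi_V-I$ and $B_C=d\Pi_C-I$.

Two orthogonal projections split the space into orthogonal invariant blocks of dimension at most two. On the complement of the constants, (F3) leaves only the following blocks of $B_VB_C$:

- one-dimensional blocks equal to $1$ or $-a$;
- two-dimensional blocks with determinant $ab$ and trace $\varsigma^2-a-b$, where $\varsigma$ is a singular value in the interval of (F3).

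These blocks are bounded and have spectral radius at most $\sqrt{ab}+o(1)$. Hence $I-t^2B_VB_C\otimes A_VA_C$ has a uniformly bounded inverse on that complement. By (15) and Step 4, the centered messages have mean square $o(v)$. The means are $O(v)$, so $v=o(v)$. This contradiction proves the claim. ∎

## Appendix II. Proof of Lemma 3

Consider the posterior law of an edge label given the labels at depth $2R$ on its variable side. It converges almost surely, as a backward martingale. Call the limit the *observation*, and let $\mathsf X,\mathsf U,\mathsf Y,\mathsf W$ be its laws given the labels $11,10,01,00$. We show that these laws coincide. The assertion for the check side then follows from (16) below.

*Step 1: the recursion.* Powers of measures denote product measures. Let $\mathsf M_k$ be the uniform mixture of the $b$-fold products with $k$ factors $\mathsf X$ and all other factors $\mathsf Y$. Let $\tilde{\mathsf M}_k$ be the same with $\mathsf U$ in place of $\mathsf X$. Given the label above a check, the $b$ observations below it have laws
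$$\hat{\mathsf X}=\frac1P\sum_{k\ge1}w_k\mathsf M_k,\qquad \hat{\mathsf U}=\mathsf Y^b,\qquad \hat{\mathsf Y}=\frac1Q\Big(bU\tilde{\mathsf M}_1+\sum_{k\ge2}w_k\mathsf M_k\Big),\qquad \hat{\mathsf W}=\mathsf W^b. \tag{16}$$

Bayes' rule expresses an observation as a function of the $ab$ observations two levels below. The rule passes to the limit because the true labels almost surely have positive limiting posteriors. Put $\mathsf A=(\hat{\mathsf W}+Q\hat{\mathsf Y})/(1+Q)$. Under this function, $\mathsf X$, $\mathsf U$, $\mathsf W$ and $\mathsf Y-\mathsf W$ are the respective images of
$$\hat{\mathsf X}^a,\qquad \hat{\mathsf Y}^a,\qquad (1+U)\mathsf A^a-U\hat{\mathsf Y}^a,\qquad \frac UQ\sum_{i=1}^a\hat{\mathsf Y}^{i-1}(\hat{\mathsf U}-\hat{\mathsf W})\hat{\mathsf Y}^{a-i}.$$
In total variation norm this gives $\|\mathsf Y-\mathsf W\|\le\Lambda\|\mathsf Y-\mathsf W\|$. So $\mathsf Y=\mathsf W$.

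*Step 2: a domination.* Put $\Delta=X\mathsf X-U\mathsf U$ and $\hat\Delta=P\hat{\mathsf X}-Q\hat{\mathsf Y}$. By (16), $\|\hat\Delta\|\le b\|\Delta\|$. On the other hand, $\Delta$ is the image of
$$XP^{-a}\sum_{i=1}^a(Q\hat{\mathsf Y})^{i-1}\hat\Delta\,(P\hat{\mathsf X})^{a-i},$$
so $\|\Delta\|\le(XS/P)\|\hat\Delta\|=\|\hat\Delta\|/b$. This sum therefore has no cancellation.

The positive part of $\hat\Delta$ is nonzero, since $P>Q$. Suppose its negative part were also nonzero. Then the first two summands would have opposite signs wherever the first coordinate lies in the negative part and the others in the positive part. Hence $\hat\Delta\ge0$, which gives
$$\hat{\mathsf X}\ge\theta\hat{\mathsf Y},\qquad \mathsf X\ge\theta^a\mathsf U.$$

Define
$$\alpha=\chi^2(\mathsf U\|\mathsf Y),\quad \beta=\chi^2(\mathsf U\|\mathsf X),\quad \hat\alpha=\chi^2(\hat{\mathsf Y}\|\mathsf A),\quad \hat\beta=\chi^2(\hat{\mathsf Y}\|\hat{\mathsf X}).$$
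Then $\hat\alpha\le1/Q$, $\hat\beta\le\theta^{-1}-1$ and $\beta\le\theta^{-a}-1$. We also have $(1+U)\mathsf A^a-U\hat{\mathsf Y}^a\ge(1-\delta)(1+U)\mathsf A^a$. Data processing now gives
$$\alpha\le\frac{1+U}{1-\delta}\big((1+\hat\alpha)^a-1\big),\qquad \beta\le(1+\hat\beta)^a-1\le\theta^{1-a}S\hat\beta. \tag{17}$$
In particular, all four quantities are finite.

*Step 3: a bound for mixtures.* Suppose $\mathsf N=\sum p_I\mathsf N_I$ is a mixture and $\mathsf L-\mathsf N=\sum h_I\mathsf N_I$ for functions $h_I$. By Cauchy–Schwarz,
$$\chi^2(\mathsf L\|\mathsf N)\le\sum_Ip_I^{-1}\int h_I^2\,d\mathsf N_I.$$
Call the right side the *cost* of the representation. If a signed measure has a representation by constants with cost $1/\kappa$, and one by functions of mean zero with cost $s$, then their best convex combination has cost $s/(1+\kappa s)$. Comparing logarithmic derivatives shows that
$$\Big(1+\frac s{1+\kappa s}\Big)^a\le1+as\qquad\text{if }\kappa\ge\frac{a-1}2. \tag{18}$$

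Our representations of mean zero come from $\mathsf U=(1+f)\mathsf Y=(1+g)\mathsf X$, where $f$ and $g$ have mean zero and squared norms $\alpha$ and $\beta$. The difference $\mathsf M_{k+1}-\mathsf M_k$ is represented by

- the average of $f$ over the $\mathsf Y$ coordinates of each component of $\mathsf M_k$, with squared norm $\alpha/(b-k)$;
- minus the average of $g$ over the $\mathsf X$ coordinates of each component of $\mathsf M_{k+1}$, with squared norm $\beta/(k+1)$.

Within one product component, functions of mean zero on disjoint sets of coordinates are orthogonal. Note also that $(k+1)w_{k+1}=(b-k)w_kX$.

*Step 4: the bound on $\beta$.* Write
$$\hat{\mathsf Y}-\hat{\mathsf X}=\frac{1-\theta}Q\sum_{k\ge1}T_k(\mathsf M_{k+1}-\mathsf M_k)+\frac{bU}Q(\tilde{\mathsf M}_1-\mathsf M_1).$$
Relative to the mixture $\hat{\mathsf X}$, the first term has a constant representation and one of mean zero, with respective costs
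$$\frac{(1-\theta)(1-\theta^{a-1})}\theta\qquad\text{and}\qquad\frac{(1-\theta)^2PJ}{Q^2}\Big(\alpha+\frac\beta X\Big).$$
The second term is represented by $g$ on the components of $\mathsf M_1$, which is orthogonal to both. Its cost is $\theta^{2a-2}\beta/S$, and by (17) this is at most $\theta^{a-1}\hat\beta$.

Rearranging gives $\hat\beta\le s/(1+\kappa s)$, with $\kappa=\theta/(1-\theta)$ and $as=\omega(X\alpha+\beta)$. By (4), (17) and (18),
$$\frac\beta X\le\frac\omega{1-\omega}\,\alpha. \tag{19}$$

*Step 5: the bound on $\alpha$.* The mixture $(1+Q)\mathsf A$ gives weights $1$, $bU$ and $w_k$ to $\mathsf M_0$, $\tilde{\mathsf M}_1$ and $\mathsf M_k$, $k\ge2$. Write
$$(1+Q)(\hat{\mathsf Y}-\mathsf A)=(\tilde{\mathsf M}_1-\mathsf M_0)+\frac{T_1}Q\Big[(\tilde{\mathsf M}_2-\tilde{\mathsf M}_1)-(\tilde{\mathsf M}_2-\mathsf M_2)\Big]+\frac1Q\sum_{k\ge2}T_k(\mathsf M_{k+1}-\mathsf M_k).$$
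Represent the first three differences on the components of $\mathsf M_0$, $\tilde{\mathsf M}_1$ and $\mathsf M_2$, respectively. The first two use averages of $f$, and the third uses $(1+g)\otimes(1+g)-1$. Their squared norms are $\alpha/b$, $\alpha/(b-1)$ and $2\beta+\beta^2\le2\theta^{-a}\beta$.

Since $bU=\theta^aw_1$, the resulting representation of $\hat{\mathsf Y}-\mathsf A$ has cost at most
$$s=\frac1{1+Q}\left[\frac\alpha b+\frac J{Q^2\theta^a}\Big(\alpha+\frac{4\beta}X\Big)\right].$$
The representation by constants has cost $1/Q$, so $\hat\alpha\le s/(1+Qs)$. Now (4) and (17)–(19) give
$$\alpha\le\frac{a(1+U)}{1-\delta}\,s\le K\alpha.$$
Since $K<1$, we conclude that $\alpha=\beta=0$. Hence $\mathsf X=\mathsf U=\mathsf Y=\mathsf W$. ∎
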